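\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On a Mean Value Proof of Noether's Theorem\\
for Optimal Control Problems with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Torres's Noether theorem for optimal control
problems with mixed equality and inequality constraints. The invariance
conditions are never differentiated: the conservation law follows from the
product rule and the mean value theorem. No second derivative occurs, so the
family of symmetries need only be $C^1$. The transformed time and state are
understood to be continuous along the extremal, and piecewise $C^1$ jointly
in time and parameter. The original statement leaves their regularity
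implicit; it is automatic when they do not depend on the control.
\end{abstract}

\section{Introduction}

Noether's theorem attaches a conserved quantity to each one-parameter
symmetry of a variational problem. It was brought into optimal control by
Djuki\'c \cite{djukic}; see \cite{sussmann,quasi} for later versions.
Answering a question of Tikhomirov \cite[Sec.~4.3]{tikhomirov}, Torres
\cite[Theorem~3.1]{torres} established it in the presence of equality and
inequality constraints on the state and control. His proof differentiates
three invariance conditions with respect to the parameter $s$, exchanges
$\partial/\partial s$ with $d/dt$, and combines the results into a total
derivative. The shortest argument known to us is sketched for unconstrained
problems in \cite[Sec.~3]{weak} and \cite[Sec.~2.2]{rocha}. It starts from a
single invariance condition for the Hamiltonian, and then takes the same
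steps. The elementary Lagrangian treatment of Gorni and Zampieri
\cite[Lemma~1]{gorni} also rests on the exchange of derivatives.

Here we dispense with the infinitesimal invariance conditions, with the time
derivatives of the generators, and with the theorem on mixed partial
derivatives. In their place stands one exact identity, \eqref{eq:key}, whose
right-hand side is a product of a factor $o(1)$ and a factor $O(s)$. The
complete proof, with constraints and jumps of the control included, is about
as long as the sketches just cited, and it uses first derivatives only. The
time derivatives in the invariance conditions are taken in the classical
piecewise sense (R) of Section~\ref{sec:main};
Remarks~\ref{rem:R} and~\ref{rem:jump} relate this to the wording of
\cite{torres}.

Merging the invariance conditions through the Hamiltonian is an idea from the
works above, and regarding minus the Hamiltonian as the costate of time is
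classical. The mean value estimate for a difference quotient is a textbook
device, familiar from the proof that mixed derivatives commute. Our
contribution is to apply it directly to the finite displacement
\eqref{eq:F}.

\section{Constrained Problems and Their Extremals}

Let $L$, $\varphi$ and $\phi$ be $C^1$ maps from
$\mathbb{R}\times\mathbb{R}^n\times\mathbb{R}^r$ to $\mathbb{R}$,
$\mathbb{R}^n$ and $\mathbb{R}^m$, respectively. Problem $(P)$ asks for an
extremum of $\int_a^b L(t,x(t),u(t))\,dt$, over piecewise-continuous controls
and with $x(a)$ and $x(b)$ prescribed, under the conditions
\begin{equation}
\label{eq:P}
\begin{gathered}
\dot x=\varphi(t,x,u)\,,\\
\phi_i(t,x,u)=0\quad(i\le m-m')\,,\qquad
\phi_j(t,x,u)\ge 0\quad(j>m-m')\,.
\end{gathered}
\end{equation}
Its Hamiltonian is
\[
H(t,x,u,\psi_0,\psi,\lambda)
=\psi_0L(t,x,u)+\psi\cdot\varphi(t,x,u)+\lambda\cdot\phi(t,x,u)\,.
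\]

\begin{definition}
\label{def:ext}
An \emph{extremal} consists of a solution $(x(\cdot),u(\cdot))$ of
\eqref{eq:P} on $[a,b]$, a constant $\psi_0$, and functions $\psi(\cdot)$ and
$\lambda(\cdot)$, with the following properties. The functions $u$ and
$\lambda$ are piecewise continuous. The functions $x$, $\psi$ and
\[
E(t)=H(t,x(t),u(t),\psi_0,\psi(t),\lambda(t))
\]
are continuous and piecewise $C^1$. Except at finitely many times,
\begin{equation}
\label{eq:ext}
\left(\frac{\partial H}{\partial t},\frac{\partial H}{\partial x},
\frac{\partial H}{\partial u}\right)=\bigl(\dot E,-\dot\psi,0\bigr)\,.
\end{equation}
\end{definition}

Every quintuple that satisfies the maximum principle \cite{pontryagin}, in
the form stated in \cite[Theorem~2.1]{torres}, is an extremal in this sense.
That principle is formulated under the assumption that
$\partial\phi/\partial u$ has full rank $m$. Our proof uses neither this
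assumption, nor the signs of the multipliers, nor the boundary conditions.

\section{Main Result}
\label{sec:main}

Consider maps
\[
h^s=(T,X,U):[a,b]\times\mathbb{R}^n\times\mathbb{R}^r\to
\mathbb{R}\times\mathbb{R}^n\times\mathbb{R}^r\,,\qquad |s|<\varepsilon\,.
\]
Along an extremal we write $z=(t,x(t),u(t))$ and $Z=h^s(z)=(T,X,U)$. Thus
$T$, $X$ and $U$ become functions of $(t,s)$, and a dot denotes $d/dt$.
Because $u$ is only piecewise continuous, one has to say what $\dot T$ and
$\dot X$ mean. We take them in the classical sense:
\begin{itemize}
\item[(R)] $T$ and $X$ are continuous in $t$, and $[a,b]$ is a finite union
of compact intervals $J$ such that $T$ and $X$ are $C^1$ on each
$J\times(-\varepsilon,\varepsilon)$.
\end{itemize}
The following is \cite[Theorem~3.1]{torres}, with this meaning made explicit
and with $C^1$ in place of $C^2$.

\begin{theorem}
\label{thm:main}
Let $h^s(t,x,u)$ be $C^1$ in $(t,x,u,s)$, with $h^0$ the identity. Suppose
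that, along an extremal of $(P)$, the invariance conditions
\begin{equation}
\label{eq:inv}
L(Z)\,\dot T=L(z)\,,\qquad
\varphi(Z)\,\dot T=\dot X\,,\qquad
\phi(Z)\,\dot T=\phi(z)
\end{equation}
hold, with derivatives in the sense of \textup{(R)}. Then
\[
C(t)=\psi(t)\cdot\left.\frac{\partial X}{\partial s}\right|_{s=0}
-E(t)\left.\frac{\partial T}{\partial s}\right|_{s=0}
\]
is constant on $[a,b]$.
\end{theorem}

\begin{proof}
The quantity $C(t)$ is the limit of $F(t,s)/s$ as $s\to0$, where
\begin{equation}
\label{eq:F}
F(t,s)=\psi\cdot(X-x)-E\,(T-t)\,.
\end{equation}
Put $H[w]=H(w,\psi_0,\psi(t),\lambda(t))$, and let $\nabla$ be the gradient
in $w$. Then $H[z]=E$, and \eqref{eq:inv} gives
\[
H[Z]\,\dot T=\psi_0L(z)+\psi\cdot\dot X+\lambda\cdot\phi(z)
=E+\psi\cdot(\dot X-\dot x)\,.
\]
Hence, except at finitely many times, the product rule, \eqref{eq:ext} and
the mean value theorem give
\begin{align}
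\dot F&=\psi\cdot(\dot X-\dot x)-E\,(\dot T-1)
       +\dot\psi\cdot(X-x)-\dot E\,(T-t)\notag\\
&=\bigl(H[Z]-H[z]\bigr)\,\dot T-\nabla H[z]\cdot(Z-z)\notag\\
&=\bigl(\dot T\,\nabla H[w]-\nabla H[z]\bigr)\cdot(Z-z)\label{eq:key}
\end{align}
for some $w$ on the segment from $z$ to $Z$. By compactness, $Z-z=O(s)$ and
$\dot T\to1$ uniformly in $t$. Since $\nabla H$ is uniformly continuous on
bounded sets, the first factor in \eqref{eq:key} tends to zero uniformly.
As $F$ is continuous in $t$, it follows that
\[
|F(t,s)-F(a,s)|\le(b-a)\sup|\dot F(\cdot,s)|=o(s)\,.
\]
Dividing by $|s|$ and letting $s\to0$, we obtain $C(t)=C(a)$.
\end{proof}

The next two remarks concern the reading of the statement, and play no part
in the proof.

\begin{remark}
\label{rem:R}
Condition (R) plainly holds if $T$ and $X$ do not depend on $u$, or if $u$ is
continuous and piecewise $C^1$. Under the rank assumption of \cite{torres},
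it holds whenever $h^s$ carries trajectories to trajectories. More precisely,
it is enough that $T$ and $X$ be continuous along every local solution of
\eqref{eq:P} with piecewise-continuous control.

Indeed, let $(t_0,x_0,v)$ satisfy the constraints. The implicit function
theorem gives a local $C^1$ feedback $k$ with $k(t_0,x_0)=v$ and
$\phi(t,x,k(t,x))=\phi(t_0,x_0,v)$, and hence a local solution of
\eqref{eq:P} through this point. Joining two such solutions at
$t_0\in(a,b)$ shows that $T$ and $X$ have the same values for all $v$
allowed at $(t_0,x_0)$. Along an extremal we may therefore replace $u(t)$
locally by $k(t,x(t))$ in $T$ and $X$, which gives (R).
\end{remark}

\begin{remark}
\label{rem:jump}
The proof in \cite{torres} takes for granted that $d/dt$ commutes with
$\partial/\partial s|_{s=0}$ on $T$ and $X$, and it ends with $\dot C=0$. If
this is granted in place of (R), our argument reaches the same conclusion at
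once: $\dot T\to1$ at each time considered, so \eqref{eq:key} gives
$\dot C=\lim_{s\to0}\dot F/s=0$.

Under either reading, the continuity of $T$ and $X$ across the jumps of $u$
cannot simply be dropped. Take $n=1$, $r=2$, $L=0$, $\varphi=(1-u_1^2)^2$,
the constraint $u_2=0$, and
\[
T=t+su_1\,,\qquad X=x+s\int_0^{u_1}(1-v^2)^2\,dv\,,\qquad U=u\,.
\]
Let $x=0$, $\psi_0=\psi=-1$, $\lambda=0$, and let $u_1$ switch once from $-1$
to $1$. This is an extremal, and \eqref{eq:inv} holds away from the switch,
but $C$ jumps from $8/15$ to $-8/15$.
\end{remark}

\begin{remark}
If the equalities \eqref{eq:inv} hold only up to errors that are $o(s)$
uniformly in $t$, then \eqref{eq:key} changes by $o(s)$ and the proof is
unaffected. This is a form of the quasi-invariance of \cite{quasi}.
\end{remark}

We close by computing $F$ in an example.

\section{A Model of Resource Extraction}

The example in \cite[Sec.~4]{torres}, which comes from
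\cite[pp.~194--198]{leonard}, is to maximize $\int_0^b u_1^\gamma\,dt$
subject to
\[
\dot x=-u_2\,,\qquad x^{\alpha\gamma}u_2^{\beta\gamma}-u_1^\gamma=0\,,
\]
with $\alpha,\beta>0$, $\alpha+\beta<1$ and $\gamma<1$. Our proof uses the
data only near the extremal, so it applies whenever $x$, $u_1$ and $u_2$ are
positive and bounded away from zero. Put $p=\gamma(\alpha+\beta)$ and
$q=1-\beta\gamma>0$. The symmetry found in \cite{torres} is
\[
h^s(t,x,u_1,u_2)=\bigl(e^{-ps}t,\;e^{qs}x,\;e^{(\alpha+\beta)s}u_1,\;
e^{(p+q)s}u_2\bigr)\,.
\]
It multiplies $L$ and $\phi$ by $e^{ps}$ and $\varphi$ by $e^{(p+q)s}$, while
$\dot T=e^{-ps}$. Thus (R) and \eqref{eq:inv} hold. The function $E$ is
constant by \eqref{eq:ext}, and
\[
F=(e^{qs}-1)\,\psi x+(1-e^{-ps})\,Et\,.
\]
Theorem~\ref{thm:main} recovers Torres's conservation law
$q\,\psi x+p\,Et=\text{constant}$. Substituting it back, we find
\[
\dot F=E\Bigl(1-e^{-ps}-\frac pq\,(e^{qs}-1)\Bigr)
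=-\frac12\,p(p+q)E\,s^2+O(s^3)\,.
\]
So $F$ itself need not be conserved, but its drift is $o(s)$, which is all
that the proof requires.

\end{document}
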